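\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A distribution-free estimator for rare events of random walks and monotone recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient estimators of rare event probabilities are usually built from asymptotics which are specific to one family of distributions. No such input is needed for events $(W_n>a)$ where $W_k=f_k(W_{k-1},\xi_k)$ is a real recursion with monotone $f_k$'s. This covers sums of arbitrary independent random variables, their first passage events, and all stochastically monotone Markov chains on the line. A single particle scheme, which only evaluates the $f_k$'s, is unbiased for the probability $P_n$ of the event and has relative variance at most $\varepsilon^2$ at expected cost $Cn\log^2(e/P_n)/\varepsilon^2$, with $C$ an absolute constant. It also simulates whole runs under the conditional law, up to any prescribed total variation error. For fixed $\varepsilon$ the cost is optimal up to a squared logarithm. The main tool is a hypercontractive inequality for the particle system whose constants do not depend on $n$.
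\end{abstract}

\section{Introduction and notation}

\subsection{Motivation and context}

A Monte Carlo method for a small probability is judged by the work it needs to reach a given relative error. The standard test problem is
\begin{equation}\label{sum}
P_n:=P(\U_1+\dots+\U_n>na)
\end{equation}
with independent real summands. Averaging the indicator of the event over independent runs takes about $n/P_n$ draws. At the other extreme, Importance Sampling (IS) under the conditional law of the summands has zero variance, but this law is unknown.

Broniatowski and Caron \cite{BC11,BC14} approach the conditional law by an exponential tilt which is updated after each summand. Their summands are i.i.d., with a density and exponential moments. The approximation concerns the first $k$ of them, with $n-k\to\infty$, and holds on typical paths. For this reason they bound a mean square error restricted to typical sets, and leave the variance aside. Bounds on the variance itself are known for several families, each with its own sampler: light-tailed sums \cite{SB,BLG}, regularly varying sums \cite{BL,MJB}, maxima of heavy-tailed walks \cite{BG}, heavy-tailed iterated random functions \cite{CRZ}. In each case one first finds out how the event occurs, and then designs a sampler which imitates this behaviour.

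We show that on the real line monotonicity can replace this analysis. Let $\W_k=f_k(\W_{k-1},\xi_k)$, where the $\xi_k$'s are independent and uniform and each $f_k$ is monotone in both arguments. Let $P_n$ be a tail probability of $\W_n$ and set
\[
L:=\log(e/P_n).
\]
No density, moment, stationarity or asymptotic regime is assumed, and the algorithm may only evaluate the $f_k$'s. The results are the following.
\begin{enumerate}
\item There is an unbiased estimator of $P_n$ with variance at most $\varepsilon^2P_n^2$ and expected cost at most $CnL^2/\varepsilon^2$ (Theorem \ref{thm:main}).
\item Once $P_n$ is known up to a factor $2$, whole runs can be drawn under the zero variance law, up to a total variation error $\gamma$, at expected cost $CnL^2\log(1/\gamma)$ (Theorem \ref{thm:runs}).
\item Any method valid on this class needs order $nL^2/\log^2(nL)$ evaluations in the worst case, as soon as $L\geq C\log n$ (Theorem \ref{thm:lower}).
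\item The variance bound extends to unbounded horizons, and to monotone formulas on trees at the price of a factor $\log n$ (Section \ref{sec:howfar}).
\end{enumerate}

The standard gaussian walk, with $a>0$, shows the idea. A run which ends above $na$ is near $ka$ at time $k$, a point whose tail probability is roughly $P_n^{k/n}$. Keep $m$ particles in each dyadic range of tail probabilities between $1$ and $P_n$. Then some particles are at the right place at all times, although this place is never computed. The population is maintained in two steps.

1- Each particle shares its weight among a few children, some of which explore very unlikely values of the next summand.

2- The children are sorted and resampled on a fixed geometric partition of $(0,1)$. The weights are thus attached to the ranks, and never change.

The difficulty is that each of the $n$ resamplings might add its own error, so that $m$ would have to grow with $n$. This does not happen. The error made at time $k$ is controlled by the relative entropy between the $k$th transitions of the conditioned chain and of the free chain, and these entropies add up to $\log(1/P_n)$ whatever $n$ is. Theorem \ref{thm:hyper} is the rigorous form of this statement.

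Two other approaches avoid a change of measure. Splitting needs a good importance function, and a poor one destroys its efficiency \cite{GHSZ,DD}. This choice is automatic for level crossings of a time homogeneous real Markov process with continuous paths \cite{CG}, but not for (\ref{sum}); nor does splitting produce the single large jump of a heavy-tailed walk. Dynamic programming on geometric grids \cite{SVV,HKLOS} relies on monotonicity, as we do. In this way Li and Shi \cite{LS} obtain a relative error guarantee for sums of arbitrary independent integer variables, at a cost which is cubic in $n$. When each summand is uniform on two points, (\ref{sum}) amounts to counting knapsack solutions, for which subquadratic \cite{FJ} and then nearly linear algorithms \cite{NL,CMMZ} have been found. We know of no earlier bound which is linear in $n$ and polynomial in $L$ for arbitrary laws.

Several ingredients are borrowed. The geometric grid of quantiles is that of \cite{SVV,LS}. Sorting the particles before a stratified step goes back to \cite{Kit,LLT}, and its optimality for one resampling with equal weights is studied in \cite{LWDL}. Resampling according to empirical quantiles was proposed for rare events in \cite{WPOAW}. The allocation of the children follows the sensitivity principle of \cite{LaS}. What is new is the entropy bound for one step, the resulting inequality which is free of the horizon, and the nearly matching lower bound.

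\subsection{Notations and assumptions}

The letters $C$ and $c$ denote positive absolute constants, $|\cdot|$ applied to a set is its Lebesgue measure, and $\|Y\|_q:=(E|Y|^q)^{1/q}$. The integral of $h$ with respect to $\mu$ is written $\mu(h)$.

\subsubsection{Monotone recursions}

Let $\Rb:=[-\infty,\infty]$ and let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $(0,1)$. A \emph{monotone recursion} is given by
\[
\W_0=w_0,\qquad \W_k=f_k(\W_{k-1},\xi_k),
\]
where the $f_k:\Rb\times(0,1)\to\Rb$ are Borel functions such that
\begin{equation}\label{M}
f_k(x,u)\text{ is nondecreasing in }x\text{ and nonincreasing in }u. \tag{M}
\end{equation}
For (\ref{sum}), take $f_k(x,u)=x+Q_k(u)$ with $Q_k(u)$ the quantile of order $1-u$ of $\U_k$. Every stochastically monotone Markov chain has this form, with $f_k(x,u)$ the quantile of order $1-u$ of the $k$th transition from $x$.

The target $A$ is a half-line $(a,\infty]$ or $[a,\infty]$. We write $\mathcal{E}_n$ for the set of runs $\xi_1^n\in(0,1)^n$ such that $\W_n\in A$, and assume that $P_n:=|\mathcal{E}_n|$ is positive. The \emph{cost} of an algorithm is the number of values $f_k(x,u)$ which it asks for. Uniform draws, arithmetic and comparisons are taken to be exact.

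\subsubsection{Cells and profiles}

The scheme has two parameters, an integer $\ell\geq2$ and a power of two $m\geq\ell$. Put $\delta:=2^{-\ell}$ and
\[
J_i:=[2^{-i-1},2^{-i})\quad(0\leq i<\ell),\qquad J_\ell:=(0,\delta).
\]
Each $J_i$ is cut into $m$ intervals of equal length, called \emph{cells}. A \emph{profile} is a nonincreasing function $x:(0,1)\to\Rb$ which is constant on each cell. It stands for $m(\ell+1)$ particles, the particle of the cell $I$ having weight $|I|$. A function $h:\Rb\to[\delta,1]$ is \emph{admissible} if it is nondecreasing.

\section{Weighted samples}\label{sec:step}

We describe one step, from a profile $x$ at time $k-1$ to a profile $x'$ at time $k$. Set
\[
F(v,u):=f_k(x(v),u),\qquad (v,u)\in(0,1)^2 .
\]
By (\ref{M}), $F$ is nonincreasing in both variables. The square is the union of the \emph{boxes} $B_{ij}:=J_i\times J_j$. A box is \emph{inner} if $i,j<\ell$ and \emph{outer} otherwise.

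\medskip
\textit{Survey.} For each inner box evaluate $y_{ij}:=F(2^{-i-1},2^{-j-1})$, and let $T_{ij}$ be the total area of the inner boxes $B_{i'j'}$ such that $y_{i'j'}\geq y_{ij}$. For an outer box put $T_{ij}:=\delta$. For $j\geq1$ let $N_{ij}$ be the least power of two such that
\begin{equation}\label{N}
N_{ij}\geq\max\left(1,\ \frac{m|B_{ij}|}{T_{ij}},\ m\left(\frac34\right)^{j-1}\right).
\end{equation}
Since $|B_{ij}|\leq T_{ij}$, the number $N_{ij}$ divides $m$.

\medskip
\textit{Branching.} For $j\geq 1$, cut $B_{ij}$ into $N_{ij}$ \emph{rectangles} by cutting $J_i$ into $N_{ij}$ equal intervals. Draw a uniform point $z_R=(v_R,u_R)$ in each rectangle $R$ and give it the weight $|R|$. For each cell $I$, draw a uniform point $z_I=(v_I,u_I)$ in $I\times J_0$ and give it the remaining weight
\[
w_I:=|I|-\sum_{R:\,v_R\in I}|R| .
\]
All draws are independent. These points are the \emph{children}, the value of a child $z$ is $F(z)$, and $\nu$ denotes the measure on the square which gives each child its weight.

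\medskip
\textit{Selection.} Sort the children by nonincreasing value. Lay them on $(0,1)$ in this order, as consecutive intervals whose lengths are their weights. Independently for each cell $I$, draw a uniform point of $I$. The child which covers this point becomes the particle of $I$, and $x'$ takes its value on $I$.

\medskip
Starting from $x_0\equiv w_0$ we obtain profiles $x_1,\dots,x_n$. Each particle stores a run: a child $(v,u)$ appends $u$ to the run stored in the cell of $v$. Let $\Pi_k$ be the probability measure on $(0,1)^k$ which gives the weight $|I|$ to the run stored in $I$ at time $k$. Let $\mu_k$ be the corresponding measure on the states, so that $\mu_k(h)=\int_0^1h(x_k(v))\,dv$.

\begin{lemma}\label{lem:basic}
(i) All weights are positive, and $|R|\leq|I|$ whenever $R$ meets $I\times(0,1)$. For all cells and boxes,
\begin{equation}\label{marg}
\nu(I\times(0,1))=|I|,\qquad \nu(B_{ij})=|B_{ij}| .
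\end{equation}
(ii) Given the past, $E\nu$ is the Lebesgue measure on the square. Hence $E\Pi_n$ is the Lebesgue measure on $(0,1)^n$ and $E\mu_n(A)=P_n$.\newline
(iii) One step costs at most $22m\ell$ evaluations.
\end{lemma}

The remaining work in a step is dominated by sorting, and takes $O(m\ell\log(m\ell))$ operations. The next result is the basis of the paper.

\begin{theorem}\label{thm:hyper}
Let $q\geq1$ and $m\geq80q\ell$. Put $\kappa:=80q/m$ and $r:=1/(1-\kappa)$. For every monotone recursion, every $n$ and every admissible $h$,
\begin{equation}\label{hyper}
\|\mu_n(h)\|_q\leq\|h(\W_n)\|_r .
\end{equation}
\end{theorem}

Lemma \ref{lem:basic} and Theorem \ref{thm:hyper} are proved in the Appendix. Inequality (\ref{hyper}) is of hypercontractive type: a high moment of the estimate is bounded by a moment of order close to $1$ of the integrand.

\begin{corollary}\label{cor:var}
If $m\geq160\ell$ then
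\begin{equation}\label{var}
\Var\mu_n(A)\leq\frac{480\,\ell}{m}\,(P_n+2\delta)^2 .
\end{equation}
If $q\geq1$ and $m\geq80q\ell$ then $\|\mu_n(A)\|_q\leq2(P_n+\delta)$.
\end{corollary}

\begin{proof}
Take $h:=\delta+(1-\delta)\mathbf{1}_A$ and let $\bar h:=Eh(\W_n)\geq\delta$. Since $h^r\leq h$ and $\kappa\ell\leq1$,
\[
\|\mu_n(h)\|_q\leq\bar h^{1-\kappa}\leq2^{\kappa\ell}\,\bar h\leq(1+\kappa\ell)\,\bar h .
\]
The second claim follows from $\mathbf{1}_A\leq h$ and $\bar h\leq P_n+\delta$. For $q=2$ we get $\Var\mu_n(h)\leq3\kappa\ell\,\bar h^2$, because $E\mu_n(h)=\bar h$. As $\mu_n$ has total mass one, $\mu_n(h)=\delta+(1-\delta)\mu_n(A)$. Dividing by $(1-\delta)^2$ gives (\ref{var}).
\end{proof}

The set $A$ plays no part in the construction, so one population serves for all thresholds whose tail probability is at least $\delta$.

\section{How far is the approximation valid?}\label{sec:howfar}

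\subsection{Unbounded horizons}

The length of the run does not appear in (\ref{var}), and we may let it tend to infinity. Assume that $f_k(\pm\infty,u)=\pm\infty$ for all $k$ and $u$, and that the first time $\tau$ at which $\W_k$ is infinite is almost surely finite. Sending the state to $+\infty$ above an upper barrier and to $-\infty$ below a lower barrier preserves (\ref{M}), so this setting covers exit problems with arbitrary moving barriers. Put $P_\infty:=P(\W_\tau=+\infty)$ and let $\sigma$ be the first time at which all the particles are infinite.

\begin{proposition}\label{prop:horizon}
Let $m\geq160\ell$. Then $\sigma$ is almost surely finite, and $\mu_\sigma(\{+\infty\})$ has mean $P_\infty$ and variance at most $480\ell m^{-1}(P_\infty+2\delta)^2$. Moreover
\[
E\sigma\leq\sum_{k\geq0}\min\left(1,\ m2^\ell P(\tau>k)\right).
\]
\end{proposition}

\begin{proof}
Each cell has length at least $\delta/m$, and $E\mu_k(\mathbb{R})=P(\tau>k)$. By Markov's inequality $P(\sigma>k)\leq m2^\ell P(\tau>k)$, which proves both claims on $\sigma$. After time $\sigma$ the profile does not change, since by (\ref{marg}) the children with value $+\infty$ fill exactly the cells of their parents. So $\mu_n(\{+\infty\})\to\mu_\sigma(\{+\infty\})$ almost surely. Apply Lemma \ref{lem:basic}(ii) and Corollary \ref{cor:var} to $A=\{+\infty\}$; their proofs do not use $P_n>0$. Dominated convergence concludes.
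\end{proof}

\subsection{Monotone formulas}

A \emph{monotone formula} is a rooted binary tree whose $n$ leaves carry independent random variables, given by their quantile functions. Each internal node applies to the values of its two children a Borel function which is nondecreasing in each argument. Let $\W$ be the value at the root and $P_n:=P(\W\in A)$. The cost is the number of evaluations of quantile functions and node functions.

The scheme is applied recursively. Go down from the root to a leaf, always choosing a child with the larger number of leaves. Process independently the subformulas which hang from this path. This yields profiles $x^{(1)},\dots,x^{(p)}$, listed from the bottom. Then run the scheme of Section \ref{sec:step} along the path. Its first step is the quantile function of the leaf, taken at $1-u$. Its next steps are $(x,u)\mapsto g_k(x,x^{(k)}(u))$, where $g_k$ is the function at the $k$th internal node of the path. In all there is one step for each of the $2n-1$ nodes. Call $\mu$ the final measure.

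\begin{proposition}\label{prop:tree}
Let $s$ be an integer with $n<2^s$, and let $m\geq160\ell s$. Then $E\mu(A)=P_n$ and
\[
\Var\mu(A)\leq\frac{480\,\ell s}{m}\,(P_n+2\sqrt\delta)^2 .
\]
\end{proposition}

The proof is in the Appendix. Remark \ref{rem:limits} shows that the total order on the states cannot be dispensed with.

\section{The new estimator and the algorithms}

\subsection{Adaptive estimator for the rare event probability}

The bound (\ref{var}) is a relative one when $\delta$ is at most of order $P_n$. Since $P_n$ is unknown, $\ell$ is chosen through pilot runs.

\begin{quote}
\textbf{Algorithm 1} (input $\ell$ and $\eta\in(0,1]$). Let $m$ be the least power of two with $m\geq480\ell/\eta^2$. Perform the $n$ steps of Section \ref{sec:step} and return $\mu_n(A)$.

\medskip
\textbf{Algorithm 2} (input $\varepsilon\in(0,1]$).
\begin{enumerate}
\item For $\ell=2,4,8,\dots$ run Algorithm 1 three times with $\eta=1/20$. Stop at the first value $\ell=\ell^*$ for which the three outputs are at least $2^{-\ell}$.
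\item Run Algorithm 1 once more, with $\ell=\ell^*$ and $\eta=\varepsilon/6$. Return its output $\widehat{P_n}$.
\end{enumerate}
All the runs use independent random numbers.
\end{quote}

\begin{theorem}\label{thm:main}
For every monotone recursion, every $n$ and every $A$ with $P_n>0$,
\[
E\widehat{P_n}=P_n,\qquad\Var\widehat{P_n}\leq\varepsilon^2P_n^2,
\]
and the expected cost of Algorithm 2 is at most $Cn\log^2(e/P_n)/\varepsilon^2$.
\end{theorem}

\begin{proof}
The output of Algorithm 1 is nonnegative and unbiased. Its variance is at most $\eta^2(P_n+2^{1-\ell})^2$ and its cost is at most $Cn\ell^2/\eta^2$.

Let $\ell_0$ be the first of $2,4,8,\dots$ such that $2^{-\ell_0}\leq P_n/2$, so that $\ell_0\leq2\log_2(2/P_n)$. For $\ell\geq\ell_0$, Chebyshev's inequality shows that a pilot output is less than $2^{-\ell}$ with probability at most $16\eta^2=1/25$. Since $3/25<1/8$, we have $P(\ell^*\geq2^j\ell_0)\leq8^{-j}$ for $j\geq0$. Thus $\ell^*$ is finite and $E(\ell^*)^2\leq2\ell_0^2$. The total cost is at most $Cn(\ell^*)^2/\varepsilon^2$, which gives the bound on its mean.

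Given $\ell^*$, the mean of $\widehat{P_n}$ is $P_n$. Markov's inequality for the three pilots gives $P(\ell^*=\ell)\leq(2^\ell P_n)^3$. Therefore
\[
E4^{-\ell^*}\leq P_n^2+\sum_{\ell:\,2^\ell<1/P_n}2^{\ell}P_n^3\leq3P_n^2 ,
\]
and $\Var\widehat{P_n}\leq(\varepsilon/6)^2\left(2P_n^2+8E4^{-\ell^*}\right)\leq\varepsilon^2P_n^2$.
\end{proof}

The same proof applies to monotone formulas, using Proposition \ref{prop:tree} with $2\ell$ in place of $\ell$. The expected cost is then at most $Cn\log(2n)L^2/\varepsilon^2$.

\subsection{Simulation of conditioned runs}

Let $P_{nA}$ be the law of $\xi_1^n$ given $\mathcal{E}_n$, that is, the zero variance sampling law. The next algorithm takes as input a number $p\in[P_n/2,2P_n]$. By the inequalities of Chebyshev and Hoeffding, the median of $C\log(1/\gamma)$ outputs of Algorithm 2 with $\varepsilon=1/4$ is such a number with probability at least $1-\gamma$.

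\begin{quote}
\textbf{Algorithm 3} (input $p$ and $\gamma\in(0,1/2]$). Put $\ell:=\max(2,\lceil\log_2(2/p)\rceil)$ and $q:=3+\log_2(1/\gamma)$. Let $m$ be the least power of two with $m\geq80q\ell$.
\begin{enumerate}
\item Perform the $n$ steps of Section \ref{sec:step}, and accept the population with probability $\min(1,\mu_n(A)/(16p))$. Repeat until acceptance.
\item Return a run drawn from $\Pi_n(\,\cdot\mid\mathcal{E}_n)$.
\end{enumerate}
\end{quote}

\begin{theorem}\label{thm:runs}
If $P_n/2\leq p\leq2P_n$, the law $G_{nA}$ of the returned run satisfies
\[
(1-\gamma)\,G_{nA}\leq P_{nA}.
\]
In particular the total variation distance between these laws is at most $\gamma$. The expected cost is at most $Cn\log^2(e/P_n)\log(1/\gamma)$.
\end{theorem}

\begin{proof}
Write $Y:=\mu_n(A)$ and $\Gamma:=16p\in[8P_n,32P_n]$. Since $\delta\leq P_n$, Corollary \ref{cor:var} gives $\|Y\|_q\leq4P_n$. Hence
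\[
E(Y-\Gamma)_+\leq\Gamma^{1-q}EY^q\leq2^{3-q}P_n=\gamma P_n .
\]
A trial is therefore accepted with probability $E\min(Y,\Gamma)/\Gamma\geq(1-\gamma)P_n/\Gamma\geq1/64$. This bounds the cost. The probability that a trial is accepted and returns a run in a Borel set $B$ is at most $E\Pi_n(B\cap\mathcal{E}_n)/\Gamma=P_nP_{nA}(B)/\Gamma$. Divide by the probability of acceptance.
\end{proof}

\begin{remark}
One aim in \cite{BC11} is to handle a second, arbitrary constraint $\xi_1^n\in B$. In the last run of Algorithm 2, $\Pi_n(B\cap\mathcal{E}_n)$ is unbiased for the joint probability and does not exceed $\widehat{P_n}$. Its relative variance is thus at most $(1+\varepsilon^2)/P_{nA}(B)^2$. No monotonicity is required of $B$.
\end{remark}

\section{Compared efficiencies}

\subsection{The efficiency of the classical schemes}

Consider adaptive splitting in its ideal form, with the exact conditional probability of success as importance function and no overshoot of the levels. With $N$ particles it simulates about $NL$ paths and has relative variance about $L/N$; see \cite{CG,BLR}. It thus needs about $L^2/\varepsilon^2$ paths. Theorem \ref{thm:main} attains the same order with no importance function and with arbitrary jumps.

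Deterministic rounding allots a relative error $\varepsilon/n$ to each step. The running time in \cite{LS} is $O(n^3\varepsilon^{-2}\log^2(1/\Delta)\log K)$, where $\Delta$ is a lower bound for the probability and $K$ is the integer threshold. Theorem \ref{thm:main} gains a factor $n^2$, up to the logarithm spent in sorting, in exchange for randomization.

Samplers designed for one family remain cheaper within that family. For i.i.d. light-tailed summands and a fixed $a$ above the mean, $L$ has order $n$ and our cost has order $n^3$, whereas \cite{BLG} needs a bounded number of runs. The next result shows that this is the price of not knowing the model.

\subsection{Efficiency of any distribution-free scheme}

\begin{theorem}\label{thm:lower}
Let $n\geq3$ and let $\Lambda\geq1$ satisfy $\Lambda\geq14\log(n\Lambda)$. Consider a randomized algorithm which knows $n$, $w_0$ and $A$, and evaluates the $f_k$'s at points of its choice. Suppose that, for every monotone recursion with $P_n\geq e^{-\Lambda}$, its output lies in $[P_n/2,3P_n/2]$ with probability at least $3/4$. Then there is a random walk with i.i.d. steps and $P_n\geq e^{-\Lambda}$ on which its expected cost is at least
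\[
c\,\frac{n\Lambda^2}{\log^2(n\Lambda)} .
\]
\end{theorem}

\begin{proof}
Put
\[
d:=\left\lfloor\frac{\Lambda}{14\log(n\Lambda)}\right\rfloor\geq1,\qquad\beta:=\frac1{n(2d+1)},\qquad K:=9\beta^{-3}.
\]
Let $P(\U=0)=\alpha$ and $P(\U=j)=\alpha\beta K^{-j}$ for $1\leq j\leq2d+1$, where $\alpha$ is the normalizing constant. Then $1\leq EK^{\U}=\alpha(1+1/n)$, so $\alpha^n\geq1/e$. Let $Q(u)$ be the quantile of order $1-u$ of $\U$. The reference recursion is $f_k(x,u)=x+Q(u)$, with $w_0=0$ and $A=(2d,\infty]$. Considering one run for the lower bound, and using Markov's inequality for the upper bound,
\[
\alpha^n\beta K^{-2d-1}\leq P_n\leq3\alpha^nK^{-2d-1}.
\]
Since $9\leq1/\beta\leq n\Lambda$, it follows that $\log(1/P_n)\leq(8d+6)\log(1/\beta)\leq\Lambda$.

For $2\leq k\leq n-1$ and $1\leq i,j\leq d$, define a modified recursion by replacing $f_k(x,u)$ with
\[
\max\left(x+Q(u),\ i+j+\tfrac12\right)\quad\text{when }x\geq i\text{ and }Q(u)\geq j .
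\]
This recursion satisfies (\ref{M}) and dominates the reference one. The two differ only at time $k$, and only when $i\leq x<i+\frac12$ and $Q(u)=j$. These $(n-2)d^2$ sets of evaluation points are disjoint.

Consider the runs with steps $i$, $j$ and $2d-i-j$ at times $1$, $k$ and $n$, all other steps being $0$. They end at $2d$ in the reference recursion and at $2d+\frac12$ in the modified one. Their probability is at least $\alpha^n\beta^3K^{-2d}=9\alpha^nK^{-2d-1}\geq3P_n$. So the modified probability is at least $4P_n$, and no output is correct for both recursions.

Run the algorithm on both with the same random numbers. The outputs coincide unless the reference execution visits the set where the recursions differ. Such a visit therefore has probability at least $1/2$. Summing over the disjoint sets, the expected cost on the reference recursion is at least $(n-2)d^2/2$.
\end{proof}

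We do not close the gap $\log^2(nL)$, and we make no claim of optimality in $\varepsilon$.

\begin{remark}\label{rem:limits}
No cost polynomial in $n$ and $L$ is possible for states in $\mathbb{R}^2$ with the product order. Let $n$ be even and $p:=2^{-n-3}$. Let the $k$th step add $(2^{n+1}+2^k,2^{n+1}-2^k)$ if $\xi_k\leq p$, and nothing otherwise. Let one more step test whether $x_1+x_2>n2^{n+1}$. The probability of success lies between $p^n$ and $p^{n/2}/8$. The boundary line carries $\binom{n}{n/2}$ reachable points, each of probability at least $p^{n/2}/2$. Accepting one of them keeps the last step monotone and multiplies the probability by at least $4$. The argument above gives a cost at least $\frac12\binom{n}{n/2}$, while $L=O(n^2)$.
\end{remark}

\section{Examples}

The constants above are large and have not been optimized, and no numerical study is reported. We indicate the range of the results.

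\subsection{Sums}

Theorem \ref{thm:main} applies to (\ref{sum}) as soon as the quantile functions of the summands can be evaluated. The laws may be lattice, singular or all different, and light and heavy tails may occur in the same sum. The bound is uniform in the threshold, so it holds in the zones where a collective drift competes with one or several large jumps.

For nonnegative i.i.d. summands and fixed $a$ we have $P_n\geq P(\U_1>na)$. For fixed $\varepsilon$ the cost is then $O(n\log^2n)$ for regularly varying tails, $O(n\log^4n)$ for lognormal tails and $O(n^{1+2\beta})$ for tails $\exp(-x^\beta)$ with $\beta<1$, with no change in the algorithm. A two-sided event, as in the comparison study of \cite{BC11}, is handled by adding the estimators for the walk and for its opposite.

\subsection{Other models}

Condition (\ref{M}) holds for the waiting times $\W_k=\max(0,\W_{k-1}+\U_k)$ of a single server queue with time dependent laws. In quantile form it holds for affine recursions with nonnegative random slope, such as perpetuities and GARCH(1,1) variances, and for Galton--Watson processes in varying environment. Ruin and exit probabilities of these chains are obtained by absorption, as in Proposition \ref{prop:horizon}. Proposition \ref{prop:tree} covers the completion time and the capacity of series-parallel networks with independent edges.

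\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}

(i) Let $I\subset J_i$ be a cell. Since $N_{ij}$ divides $m$, for each $j\geq1$ exactly one rectangle $R$ of $B_{ij}$ meets $I\times(0,1)$. By (\ref{N}), its area $m|I||J_j|/N_{ij}$ is at most $|I||J_j|(4/3)^{j-1}$. Now
\[
\sum_{j=1}^{\ell}|J_j|\left(\frac43\right)^{j-1}=\frac34-\frac38\left(\frac23\right)^{\ell}<1 .
\]
Hence $|R|\leq|I|$ and $0<w_I\leq|I|$. The first identity in (\ref{marg}) is the definition of $w_I$. The second holds by construction for $j\geq1$, and then for $j=0$ by subtraction.

(ii) The rectangles form a partition of $(0,1)\times(0,1/2)$, so $E\nu$ is the Lebesgue measure there. It follows that $Ew_I=|I|/2=|I\times J_0|$. As $w_I$ is independent of $z_I$, $E\nu$ is also the Lebesgue measure on $I\times J_0$.

Let $\omega(v)$ be the run stored in the cell of $v$ at time $k-1$, and let $\psi$ be bounded and Borel on $(0,1)^k$. In the selection, the mean weight received by a child is the length of its interval. So the mean of $\Pi_k(\psi)$ given $\nu$ and the past is $\int\psi(\omega(v),u)\,d\nu(v,u)$. Its mean given the past is then $\iint\psi(\omega,u)\,\Pi_{k-1}(d\omega)\,du$. Induction on $k$ gives the claim.

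(iii) List the inner boxes by nonincreasing $y_{ij}$. Let $s_1,s_2,\dots$ be their areas and $S_1,S_2,\dots$ the partial sums. The value of $T_{ij}$ for the $p$th box is at least $S_p$, and $s_p/S_p\leq\log(S_p/S_{p-1})$ for $p\geq2$. Also $S_1\geq4^{-\ell}$, and the outer boxes have total area at most $2\delta$. Therefore
\[
\sum_{i,j}\frac{|B_{ij}|}{T_{ij}}\leq3+2\ell\log2 .
\]
By (\ref{N}), $N_{ij}\leq1+2m|B_{ij}|/T_{ij}+2m(3/4)^{j-1}$. The survey, the rectangles and the cells thus require at most
\[
\ell^2+\left[\ell(\ell+1)+2m(3+2\ell\log2)+8m(\ell+1)\right]+m(\ell+1)
\]
evaluations. This is at most $22m\ell$, since $2\leq\ell\leq m$.

\subsection{Proof of Theorem \ref{thm:hyper}}

\subsubsection{Two lemmas pertaining to one step}

Define $D(y,z):=y\log(y/z)-y+z$ for positive $y$ and $z$.

\begin{lemma}\label{lem:elem}
(a) If $\varphi:(0,1)\to[\delta,1]$ is nonincreasing, then $|I|\sup_I\varphi\leq m^{-1}\int_0^1\varphi$ for every cell $I$.\newline
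(b) For $y,z\in[\delta,1]$, $(y-z)^2\leq2\max(y,z)D(y,z)$ and $D(y,z)\leq\ell|y-z|$.\newline
(c) If $Y$ is a random variable with $|tY|\leq1/2$, then $Ee^{tY}\leq\exp\left(tEY+t^2E(Y-y)^2\right)$ for every real $y$.
\end{lemma}

\begin{proof}
(a) If $I\subset J_i$ with $i<\ell$, then $m|I|=2^{-i-1}$ and $\varphi\geq\sup_I\varphi$ on $(0,2^{-i-1})$. If $I\subset J_\ell$, then $m|I|\sup_I\varphi\leq\delta\leq\int_0^1\varphi$.

(b) We have $D(y,z)=\int_z^y\log(w/z)\,dw$, which gives the second inequality. The first is Taylor's formula, the second derivative in $y$ being $1/y$.

(c) Apply $e^w\leq1+w+w^2$, valid for $|w|\leq1$, to $w=t(Y-EY)$, and use $\Var Y\leq E(Y-y)^2$.
\end{proof}

Fix a profile $x$, a function $f_k$ and an admissible $h$. With $F$ as in Section \ref{sec:step}, put
\[
H:=h\circ F,\qquad b(v):=\int_0^1H(v,u)\,du,\qquad Z:=\int_0^1b(v)\,dv .
\]
The functions $H$ and $b$ take values in $[\delta,1]$, are nonincreasing, and depend on $v$ only through its cell. From now on $D$ without arguments denotes the function $D(H(v,u),b(v))$ on the square. The entropy produced by the step is
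\[
\mathcal{D}:=\iint D=\iint H\log\frac Hb .
\]

\begin{lemma}\label{lem:step}
Let $q\geq1$ and $m\geq80q\ell$. Let $x'$ be the next profile and $Z':=\int_0^1h(x'(v))\,dv$. Then
\[
\|Z'\|_q\leq Z\exp\left(\frac{80q}{m}\,\frac{\mathcal{D}}{Z}\right).
\]
\end{lemma}

\begin{proof}
Put $t:=q/Z$ and $\theta:=Z/m$. Note that $10t\theta\leq1/2$.

\textit{Step 1. No child contributes much.} For an inner box, monotonicity gives $H\leq h(y_{ij})$ on $B_{ij}$ and $H\geq h(y_{ij})$ on $B_{i+1,j+1}$. The latter boxes are disjoint and $|B_{i+1,j+1}|\geq|B_{ij}|/4$. Hence
\begin{equation}\label{shift}
\sum_{i,j<\ell}|B_{ij}|\,h(y_{ij})\leq4Z .
\end{equation}
Keeping only the boxes counted in $T_{ij}$, we get $T_{ij}H\leq4Z$ on each inner box $B_{ij}$. The same holds on the outer boxes, since $T_{ij}H\leq\delta\leq Z$ there. A rectangle $R\subset B_{ij}$ has area at most $T_{ij}/m$ by (\ref{N}). Together with Lemma \ref{lem:elem}(a) for $b$ and with Lemma \ref{lem:basic}(i), this gives
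\begin{equation}\label{small}
|I|\,b\leq\theta\ \text{ on }I,\qquad |R|\,b\leq\theta\ \text{ and }\ |R|\,H\leq4\theta\ \text{ on }R .
\end{equation}
Moreover (\ref{marg}) and (\ref{shift}) give, for every outcome of the branching,
\begin{equation}\label{six}
\nu(H)\leq4Z+2\delta\leq6Z .
\end{equation}

\textit{Step 2. The selection.} Condition on the children. Let $\varphi(v)$ be the value of $H$ at the child which covers $v$ after sorting. Then $\varphi$ is nonincreasing, and its law under the Lebesgue measure is the law of $H$ under $\nu$. We have $Z'=\sum_I|I|\varphi(V_I)$, with $V_I$ independent and uniform on $I$. By Lemma \ref{lem:elem}(a) and (\ref{six}), $|I|\varphi\leq6\theta$ on $I$. Since $b$ is constant on each cell, parts (c) and (b) of Lemma \ref{lem:elem} yield
\begin{equation}\label{sel}
\log E\left(e^{tZ'}\mid\nu\right)\leq t\nu(H)+t^2\sum_I|I|\int_I(\varphi-b)^2\leq t\nu(H)+12t^2\theta\int_0^1D(\varphi,b).
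\end{equation}

By the first identity in (\ref{marg}), $b$ has the same law under $\nu$ as under the Lebesgue measure. Thus $(H,b)$ under $\nu$ and $(\varphi,b)$ under the Lebesgue measure are two couplings of the same two laws. In the second one both components are nonincreasing functions of $v$. The rearrangement inequality therefore gives $\int_0^1\varphi\log b\geq\nu(H\log b)$. Apart from $-y\log z$, each term of $D(y,z)$ depends on one variable only, so
\[
\int_0^1D(\varphi,b)\leq\nu(D).
\]
Put $\lambda:=12t\theta=12q/m$ and $G:=H-b+\lambda D$. Since $\nu(b)=Z$, (\ref{sel}) becomes
\begin{equation}\label{sel2}
E\left(e^{t(Z'-Z)}\mid\nu\right)\leq e^{t\nu(G)} .
\end{equation}

\textit{Step 3. The branching.} By Lemma \ref{lem:basic}(ii), $E\nu(G)=\iint G=\lambda\mathcal{D}$. As $\lambda\ell\leq1$, Lemma \ref{lem:elem}(b) gives
\[
|G|\leq2|H-b|,\qquad G^2\leq8\max(H,b)\,D .
\]
For $u\in J_0$ we have $H(v,u)\leq b(v)/u\leq2b(v)$, hence $|G|\leq2b$. With (\ref{small}) we obtain
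\begin{equation}\label{G2}
|I|\,G^2\leq16\theta D\ \text{ on }I\times J_0,\qquad|R|\,G^2\leq32\theta D\ \text{ on }R .
\end{equation}
Let $\overline G(v):=2\int_{J_0}G(v,u)\,du$. This function is constant on each cell and $|\overline G|\leq2b$. By the definition of $w_I$,
\[
\nu(G)=\int_0^1\overline G+\sum_RY_R+\sum_IY_I ,
\]
where
\[
Y_R:=|R|\left(G(z_R)-\overline G(v_R)\right),\qquad Y_I:=w_I\left(G(z_I)-\overline G(v_I)\right).
\]
By (\ref{small}), $|Y_R|\leq10\theta$ and $|Y_I|\leq4\theta$. The $Y_R$'s are independent. Given all the $z_R$'s, the $Y_I$'s are independent and centered.

Let $\mathcal{D}_0$ be the integral of $D$ over $(0,1)\times J_0$. From $w_I\leq|I|$ and (\ref{G2}),
\[
\sum_IE\left(Y_I^2\mid(z_R)_R\right)\leq2\sum_I|I|\iint_{I\times J_0}G^2\leq32\theta\mathcal{D}_0 .
\]
If $(v,u)\in R$ and $v\in I$, then Jensen's inequality and (\ref{G2}) give
\[
|R|\,\overline G(v)^2\leq2|I|\int_{J_0}G(v,w)^2\,dw\leq32\theta\int_{J_0}D(H(v,w),b(v))\,dw .
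\]
The rectangles form a partition of $(0,1)\times(0,1/2)$, so
\[
\sum_REY_R^2\leq2\sum_R|R|\iint_R\left(G^2+\overline G^2\right)\leq64\theta(\mathcal{D}-\mathcal{D}_0)+32\theta\mathcal{D}_0 .
\]
Apply Lemma \ref{lem:elem}(c), first to the $Y_I$'s given the $z_R$'s and then to the $Y_R$'s. We get
\[
\log Ee^{t\nu(G)}\leq t\lambda\mathcal{D}+64t^2\theta\mathcal{D}=\frac{76q^2}{m}\,\frac{\mathcal{D}}{Z}.
\]
Finally $(Z'/Z)^q\leq e^{t(Z'-Z)}$, and (\ref{sel2}) completes the proof.
\end{proof}

\subsubsection{Iteration}

Keep the above notation and let $d(v):=\int_0^1H\log(H/b)\,du$. Jensen's inequality for the probability density $H(v,\cdot)/b(v)$ gives
\[
\int_0^1H^r\,du=b^r\int_0^1\frac Hb\left(\frac Hb\right)^{r-1}du\geq b^r\exp\left((r-1)\frac db\right).
\]
Take the power $1/r$ and recall that $1-1/r=\kappa$. Jensen's inequality for the probability density $b/Z$, followed by Lemma \ref{lem:step}, gives
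\begin{equation}\label{one}
\int_0^1\left(\int_0^1H^r\,du\right)^{1/r}dv\geq\int_0^1b\,e^{\kappa d/b}\,dv\geq Ze^{\kappa\mathcal{D}/Z}\geq\|Z'\|_q .
\end{equation}
Now put $h_n:=h$ and, for $k=n,\dots,1$,
\[
h_{k-1}(w):=\left(\int_0^1h_k(f_k(w,u))^r\,du\right)^{1/r}.
\]
By (\ref{M}) each $h_k$ is admissible. Inequality (\ref{one}) for $h_k$ states that the mean of $\mu_k(h_k)^q$, given the first $k-1$ steps, is at most $\mu_{k-1}(h_{k-1})^q$. Hence
\[
\|\mu_n(h)\|_q\leq h_0(w_0)=\|h(\W_n)\|_r ,
\]
which is (\ref{hyper}).

\subsection{Proof of Proposition \ref{prop:tree}}

Let $\mu^{(1)},\dots,\mu^{(p)}$ be the measures produced for the subformulas which hang from the path, and let $\mathbf{Y}_1,\dots,\mathbf{Y}_p$ be the true values of these subformulas. Given the $\mu^{(k)}$'s, the recursion along the path is monotone, and its side inputs are independent with laws $\mu^{(k)}$. Since the $\mu^{(k)}$'s are independent, Lemma \ref{lem:basic}(ii) and induction show that $E\mu$ is the law of $\W$.

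Take $q=2$, $\kappa=160/m$ and $r=1/(1-\kappa)$. Then $r^{-s}\geq1-\kappa s\geq1/2$. We prove by induction on $j\leq s$ that, for a formula with fewer than $2^j$ leaves,
\begin{equation}\label{tree}
\|\mu(h)\|_2\leq\|h(\W)\|_{r^j}\quad\text{for all nondecreasing }h:\Rb\to[\delta^{1/r^j},1].
\end{equation}
For $j=1$ there is one leaf and this is Theorem \ref{thm:hyper}. Let $j\geq2$ and $\rho:=r^{j-1}\leq2$. Each hanging subformula has at most half of the leaves, hence fewer than $2^{j-1}$. Let $\Phi(y_1,\dots,y_p)$ be the mean of $h(\W)^r$ when the $\mathbf{Y}_k$'s are frozen at the $y_k$'s. It is nondecreasing in each variable, with values in $[\delta^{1/\rho},1]$. Theorem \ref{thm:hyper}, applied given the $\mu^{(k)}$'s, and then Jensen's inequality give
\[
\|\mu(h)\|_2\leq\left\|(\mu^{(1)}\otimes\dots\otimes\mu^{(p)})(\Phi)\right\|_2^{1/r}.
\]
We use the standard tensorization argument for hypercontractive inequalities. Write $\mu'$ for the product of $\mu^{(2)},\dots,\mu^{(p)}$ and $\Psi(y):=\mu'(\Phi(y,\cdot))$. The induction hypothesis for $\mu^{(1)}$ given $\mu'$, and Minkowski's integral inequality, yield
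\[
\|\mu^{(1)}(\Psi)\|_2\leq\left\|\,\|\Psi(\mathbf{Y}_1)\|_{L^\rho(\mathbf{Y}_1)}\right\|_{L^2(\mu')}\leq\left\|\,\|\Psi(\mathbf{Y}_1)\|_{L^2(\mu')}\right\|_{L^\rho(\mathbf{Y}_1)} .
\]
Repeating this for the other factors bounds the left side by $\|\Phi(\mathbf{Y}_1,\dots,\mathbf{Y}_p)\|_\rho$, which is at most $\|h(\W)^r\|_\rho$ by Jensen's inequality. This proves (\ref{tree}).

Apply (\ref{tree}) with $j=s$ to $h:=\sqrt\delta+(1-\sqrt\delta)\mathbf{1}_A$, and let $\bar h:=Eh(\W)$. Since $\kappa s\ell\leq1$,
\[
\|\mu(h)\|_2\leq\bar h^{1-\kappa s}\leq(1+\kappa s\ell)\,\bar h .
\]
Hence $\Var\mu(h)\leq3\kappa s\ell\,\bar h^2$. Dividing by $(1-\sqrt\delta)^2$ and using $\sqrt\delta\leq1/2$ completes the proof.

\end{document}
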